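# A Short Proof of Optimal Frame Scheduling for SIO and Quasi-SIO Prediction Structures

Claude

*Autonomous unpublished manuscript*

**Abstract.** A short proof is given of the main result of Mehdian and Liang on sending predictively coded video over a link of fixed capacity. For their SIO and quasi-SIO prediction structures, with integer transmission times, an optimal schedule for $N$ frames with last deadline $\widehat T$ can be computed in $O(N\widehat T)$ time. This is quadratic when $\widehat T=O(N)$. The proof consists of one counting argument and one recursion, common to both classes. The accompanying statement that an optimal schedule can be taken from a fixed universal sequence is proved under a suffix condition, which all SIO and dyadic structures satisfy. A four-frame example shows that this statement is false for general quasi-SIO structures. The recursion given here does not rely on it and is optimal for the whole class.

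## I. Introduction

When a link is too slow for a video, the sender must decide which frames to omit and in what order to send the rest. Prediction couples these decisions. A frame is useless without its references, and a reference that misses its own deadline may still be worth sending for the sake of later frames.

Mehdian and Liang [1] studied this problem for two classes of prediction structures, called *Sequential and Isomorphically Ordered* (SIO) and *quasi-SIO*. The second includes the hierarchical dyadic structure. Their main result is that an optimal schedule can be computed in $O(N\widehat T)$ time for both classes. Their argument takes four theorems and twelve lemmas. It removes preemption, reaches a canonical form by repeated exchanges, and determines by case analysis how a canonical sequence can look. It then treats each class with its own universal sequence and dynamic program.

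This paper makes three contributions. *First*, we replace the structural analysis by a count of the data that any schedule must have delivered by a given deadline. No exchanges are needed, and preemption requires no separate treatment. *Second*, we derive one recursion for both classes, which proves the main result in full. *Third*, we determine exactly when the universal-sequence theorems of [1] hold. The SIO theorem is correct. The quasi-SIO theorem [1, Theorem 4] needs an additional hypothesis, and without it the algorithm of [1] can be suboptimal.

Section II reviews earlier work, and Section III states the problem and the main theorem. Sections IV and V, with Appendices I and II, contain its entire proof. Section VI treats the universal sequence, Section VII gives the counterexample, and Section VIII concludes.

## II. Related Work

The ideas used here come from machine scheduling and from video streaming.

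### A. Classical Scheduling and Tree Knapsack

Comparing a deadline with the total work due by then is the classical argument for Jackson's earliest-due-date rule [2]. Lawler and Moore [3] combined that rule with a recursion over elapsed time to maximize the weight of on-time jobs. This solves our problem when all frames are independent. Jobs that share operations, as frames share references, are studied under the name *common operation scheduling*, for which Arbib, Felici and Servilio [4] give a branch-and-cut method.

Scanning a tree depth first, and either keeping a node or skipping its subtree, is the tree knapsack technique of Johnson and Niemi [5] and of Cho and Shaw [6]. We use these ideas but need no theorem from these papers.

### B. Scheduling of Dependent Video Frames

Chou and Miao [7] describe dependencies among media units by a directed acyclic graph. The closest work is [1], which contains the only earlier argument for the main result that we know of. The model, the two classes, the forest, its pre-order, and a subtree-skipping recursion that records the status of I-frames all come from there.

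The difference is that we fix the order in which frames are *considered*, and send each reference only when it is first needed. Thus the position of an I-frame in the transmission may depend on which frames are selected.

## III. Prediction Structure and Problem Statement

### A. SIO and Quasi-SIO Classes

A video has $N$ frames, whose positive integer deadlines $d_j$ increase strictly in display order. The last deadline is $\widehat T$. The display order is cut into consecutive groups of pictures $GOP_1,GOP_2,\ldots$, and $GOP_i$ begins with an I-frame $I_i$.

Dependencies form a directed acyclic graph $G$. An I-frame has no parents. Every other frame of $GOP_i$ has one or two parents, which lie in $GOP_i\cup\{I_{i+1}\}$. We write $A(j)$ for the set consisting of $j$ and its ancestors in $G$, and $\mathcal D_i$ for the set of descendants of $I_{i+1}$ in $GOP_i$. For the last GOP, $\mathcal D_i$ is empty.

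Let $G^0$ be $G$ without the edges from $I_{i+1}$ into $GOP_i$, for all $i$. The structure is *quasi-SIO* if there is a forest $F$, with one tree on each GOP rooted at its I-frame, such that:

- **(F1)** A frame $u$ is an ancestor of $v$ in $G^0$ if and only if $u$ lies above $v$ in $F$.
- **(F2)** The children of each node of $F$ are ordered so that every deadline in the subtree of an earlier child is smaller than every deadline in the subtree of a later child.

The structure is *SIO* if, in addition, $G=G^0$. In [1], $F$ is a search forest of $G^0$, (F1) is the sequential property, and (F2) is the isomorphic order. Hence all structures treated there are covered.

### B. Quality Optimization

Frame $j$ has size $S_j$ and quality increment $q_j\ge0$. The link has capacity $C$. As in [1], the transmission times $\Delta_j=S_j/C$ are positive integers. For a set $Y$ of frames, put $\Delta(Y)=\sum_{j\in Y}\Delta_j$.

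A *schedule* is any way of sending data, from time $0$, at total rate at most $C$. It may pause, interrupt a frame, or send several frames at once. A *transmission sequence* is a schedule that sends distinct whole frames back to back.

Frame $j$ is *successful* if all of $A(j)$ has arrived by time $d_j$. In particular, a late frame can still serve as a reference. The reward $z(\mathcal S)$ of a schedule is the sum of $q_j$ over its successful frames, and $z^*$ is the largest possible reward.

**Theorem 1.** *For every SIO or quasi-SIO structure in this model, a transmission sequence with reward $z^*$ can be computed with $O(N\widehat T)$ arithmetic operations and memory. If $\widehat T=O(N)$, the cost is $O(N^2)$.*

## IV. Properties of an Optimal Schedule

### A. Pre-order Numbering

From now on, number the frames $1,\ldots,N$ in pre-order of $F$, taking the trees in display order and the children in the order of (F2). The subtree of $F$ rooted at $j$ is then an interval,
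$$T(j)=\{j,\,j+1,\ldots,n(j)-1\}.$$

We need two consequences of the definitions. The first is
$$x\in T(k)\ \text{ and }\ y\ge n(k)\quad\Longrightarrow\quad d_x<d_y. \tag{1}$$
Indeed, either $y$ lies in a later GOP than $k$, or $T(k)$ and $y$ lie in the subtrees of an earlier and a later child of one node, and (F2) applies.

The second is that, for $j\in GOP_i$,
$$A(j)=\text{the path from } I_i \text{ to } j \text{ in } F,\ \text{ together with } I_{i+1} \text{ if } j\in\mathcal D_i. \tag{2}$$
This follows from (F1). Since I-frames have no parents, a deleted edge can occur only as the first edge of a directed path in $G$.

### B. Transmission on Demand

Call a set $K$ of frames *rooted* if it contains every frame that lies above one of its members in $F$.

**Definition 1.** For a rooted set $K$, the transmission sequence $\sigma(K)$ gives one *turn* to each $j\in K$, in increasing order. In the turn of $j$, it sends the frames of $A(j)$ that are still unsent, with $j$ last if $j$ is among them.

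The turn of $j$ ends at time
$$t_K(j)=\Delta\Big(\bigcup_{k\in K,\ k\le j}A(k)\Big), \tag{3}$$
and all of $A(j)$ has arrived by then. Writing $[\,\cdot\,]$ for the indicator of a condition, we therefore have
$$z(\sigma(K))\ \ge\ v(K):=\sum_{j\in K}q_j\,[\,t_K(j)\le d_j\,]. \tag{4}$$

**Lemma 1.** *Let $X$ be the set of successful frames of any schedule. Then the rooted set $K=\{k: T(k)\cap X\neq\emptyset\}$ satisfies $t_K(y)\le d_y$ for all $y\in X$.*

*Proof:* See Appendix I.

Applied to an optimal schedule, Lemma 1 gives a rooted set with $v(K)\ge z^*$. With (4), this shows that
$$z^*=\max_{K\text{ rooted}}v(K), \tag{5}$$
and that $\sigma(K)$ is optimal for every maximizer $K$.

## V. Optimal Schedule for the SIO and Quasi-SIO Classes

To evaluate (5), scan the frames in increasing order. At frame $j$, either *keep* it and move to $j+1$, or *skip* its subtree and move to $n(j)$. The state consists of the elapsed time $t$ and a bit $b$, which tells whether the first I-frame numbered at least $j$ has already been sent. Table I gives the length $c$ of the turn of $j$ and the next value of the bit.

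**Table I: Transitions at a frame $j\in GOP_i$**

| Frame | Turn length $c$ | Bit $b'$ after keeping | Bit $b''$ after skipping |
|---|---|---|---|
| $j=I_i$ | $(1-b)\Delta_j$ | $0$ | $0$ |
| $j\in\mathcal D_i$ | $\Delta_j+(1-b)\Delta_{I_{i+1}}$ | $1$ | $b$ |
| otherwise | $\Delta_j$ | $b$ | $b$ |

Set $g(j,t,b)=0$ if $j=N+1$ or $t>\widehat T$. Otherwise, let
$$g(j,t,b)=\max\begin{cases} q_j\,[\,t+c\le d_j\,]+g(j+1,\ t+c,\ b') &\text{(keep)}\\[2pt] g(n(j),\ t,\ b'') &\text{(skip).}\end{cases} \tag{6}$$
For SIO structures, the bit never leaves its initial value $0$.

**Lemma 2.** *We have $g(1,0,0)=\max_{K\text{ rooted}}v(K)$. The frames kept by following maximizing choices in (6) form a maximizer.*

*Proof:* See Appendix II.

By (5) and Lemma 2, the recursion yields an optimal sequence $\sigma(K)$. It has $2N(\widehat T+1)$ states, each evaluated in constant time.

The preparation takes $O(N)$ time, since $G$ has at most $2N$ edges. By (F1), the parent of a frame in $F$ is its last $G^0$-parent in a topological order. The children are listed in display order, and one traversal gives the numbering, the values $n(j)$, and the sets $\mathcal D_i$. This proves Theorem 1. ∎

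## VI. Canonical Form and Universal Sequence

Theorem 1 did not require the structural theorems of [1]. We now recover them, as far as they are true.

Two frames are *irrelevant* if neither is an ancestor of the other in $G$. Following [1], a transmission sequence is *canonical* if:

- **(C1)** Each of its frames is preceded by all the ancestors of that frame.
- **(C2)** Whenever $y$ precedes a frame $x$ that is irrelevant to it and has $d_x<d_y$, some frame between them is not irrelevant to $y$.

The *universal sequence* $U$ of [1] is obtained from $1,\ldots,N$ by moving $I_{i+1}$ to just before $\min\mathcal D_i$, for each nonempty $\mathcal D_i$.

**Definition 2.** The *suffix condition* holds if each $\mathcal D_i$ is a final segment, possibly empty, of $GOP_i$ in the pre-order numbering.

**Theorem 2.** *Consider a quasi-SIO structure.*

1. *If $X$ is the set of successful frames of a schedule, then $X$ and its ancestors can be arranged in a canonical sequence in which all of $X$ is successful.*
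2. *All canonical sequences are subsequences of $U$ if and only if the suffix condition holds.*

*Hence, under the suffix condition, some subsequence of $U$ is optimal, whatever the sizes, quality increments and capacity.*

*Proof:* See Appendix III.

Part 1 is [1, Theorem 2], under the convention adopted there that every unsuccessful frame sent has a successful descendant. For SIO structures every $\mathcal D_i$ is empty, so part 2 gives [1, Theorem 3]. Part 2 also shows that [1, Theorem 4] holds exactly under the suffix condition. Appendix IV verifies that dyadic structures are quasi-SIO and satisfy this condition.

## VII. A Numerical Counterexample

Without the suffix condition, restricting the search to subsequences of $U$ can lose reward. Consider the four frames of Table II, each with quality increment $1$.

**Table II: A quasi-SIO video with no universal sequence**

| Frame | $I_1$ | $B$ | $P$ | $I_2$ |
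|---|---|---|---|---|
| Parents | none | $I_1,I_2$ | $I_1$ | none |
| Deadline | 2 | 4 | 6 | 8 |
| Size | 2 | 4 | 4 | 2 |

Deleting the edge $I_2\to B$ leaves a root $I_1$ with two leaves, and an isolated root $I_2$. The structure is therefore quasi-SIO, and $U=(I_1,I_2,B,P)$.

*Capacity $C=2$.* The frames of $U$ arrive at times $1,2,4,6$, so $z^*=4$. If $P$ precedes $I_2$, then $B$ cannot be decoded until all four frames have arrived, at time $6>4$. Thus every optimal sequence sends $I_2$ before $P$.

*Capacity $C=1$.* Frame $B$ cannot succeed, because $\Delta(A(B))=8>4$. The sequence $(I_1,P,I_2)$ has arrival times $2,6,8$, so $z^*=3$. If $I_2$ precedes $P$, then $P$ cannot be decoded before time $8>6$. Thus every optimal sequence sends $P$ before $I_2$.

No ordering of the four frames contains an optimal subsequence for both capacities. In particular, at $C=1$ the subsequences of $U$, over which the algorithm of [1] searches, have reward at most $2$. Recursion (6) returns $3$.

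## VIII. Conclusion and Discussion

The $O(N\widehat T)$ bound of Mehdian and Liang holds for all SIO and quasi-SIO structures. It follows from sending references on demand and counting the data due by each deadline. Their universal sequence is valid under the suffix condition, which covers the dyadic structure used in their experiments. For general quasi-SIO structures, the position of an I-frame must be allowed to vary.

As in [1] and [3], the running time is pseudo-polynomial. It is quadratic in $N$ when the timeslot, frame period and initial delay are fixed.

## Appendix I: Proof of Lemma 1

Fix $y\in X$, and let $k\in K$ with $k\le y$. There is a frame $x\in X\cap T(k)$ with $d_x\le d_y$. Indeed, if $y\in T(k)$, take $x=y$. Otherwise $y\ge n(k)$, and any $x\in X\cap T(k)$ will do by (1).

Since $x$ is successful and $A(k)\subseteq A(x)$, the given schedule delivers $A(k)$ by time $d_y$. This holds for every $k\in K$ with $k\le y$. By (3), the schedule has delivered at least $C\,t_K(y)$ bits by time $d_y$. Hence $t_K(y)\le d_y$. ∎

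## Appendix II: Proof of Lemma 2

Call a series of keep and skip moves from $1$ to $N+1$ a *run*. The frames kept by a run form a rooted set, because a frame that is not kept lies in a skipped subtree, along with everything below it. Conversely, a rooted set $K$ is obtained by keeping $j$ exactly when $j\in K$, because $j\notin K$ implies $T(j)\cap K=\emptyset$.

Follow the run of $K$, updating $(t,b)$ from $(0,0)$ as in (6). We claim that on arrival at $j\le N$:

- The turns of $\sigma(K)$ numbered below $j$ have total length $t$.
- Among the frames numbered at least $j$, those turns have sent nothing if $b=0$, and exactly the first I-frame if $b=1$.

This is clear for $j=1$. Suppose it holds at $j\in GOP_i$. If $j$ is kept, the frames above it have had their turns. By (2), its turn then sends $j$, unless $j$ is an I-frame and $b=1$. It also sends $I_{i+1}$ if $j\in\mathcal D_i$ and $b=0$, and it sends nothing else. Its length is therefore $c$.

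After either move, the bit refers to $I_{i+1}$, or stays $0$ if there is no such frame. If $j=I_i$, then $I_{i+1}$ is still unsent. Otherwise, it has now been sent exactly when $b=1$ or $j$ is a kept frame of $\mathcal D_i$. These are the last two columns of Table I, and the claim follows.

Thus $t+c=t_K(j)$ at every kept frame, and the run collects exactly $v(K)$. Recursion (6) maximizes this total over all runs. Once $t>\widehat T$, nothing more can be collected, so the run may be completed by skipping. ∎

## Appendix III: Proof of Theorem 2

If $x<y$ are irrelevant, then $y\notin T(x)$, so $d_x<d_y$ by (1). Thus *the numbering orders irrelevant frames by deadline*.

*Part 1.* We show that $\sigma(K)$ is canonical for every rooted set $K$. By (2), a nonempty turn of $j\in GOP_i$ sends either $j$ alone, or its ancestor $I_{i+1}$ followed by $j$. This gives (C1), and shows that the turn of $j$ sends only frames numbered at least $j$.

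Let $x$ and $y$ be as in (C2), so that $x<y$. If $y$ had been sent in its own turn, all later frames would have larger numbers. Hence $y$ is an I-frame sent in the turn of a descendant $j$, which follows it immediately. Since $j\ne x$, the frame $j$ lies between $y$ and $x$. This gives (C2).

Now take $K$ from Lemma 1. Then $\sigma(K)$ sends exactly $\bigcup_{x\in X}A(x)$, and all of $X$ is successful.

*Part 2.* By (2), $U$ puts ancestors before descendants. Under the suffix condition, each $I_{i+1}$ is moved only past its own descendants, so $U$ still orders irrelevant frames by deadline.

Suppose that $y$ is immediately followed by $x$ in a canonical sequence, while $x$ precedes $y$ in $U$. Then either $x$ is an ancestor of $y$, contrary to (C1), or the two are irrelevant with $d_x<d_y$, contrary to (C2). So all neighboring frames are in the order of $U$, and the sequence is a subsequence of $U$.

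If the suffix condition fails, there is a frame $y\in GOP_i\setminus\mathcal D_i$ with $y>\min\mathcal D_i$, for some $i$. The set $K=A(y)\cup\{I_{i+1}\}$ is rooted. The canonical sequence $\sigma(K)$ sends $y$ before $I_{i+1}$, whereas $U$ has them in the opposite order. ∎

## Appendix IV: Hierarchical Dyadic Structure

Consider a GOP with display positions $0,\ldots,L-1$, and let position $L$ be the next I-frame, if there is one. Let $h$ be a power of two dividing $L$. The P-frames occupy the positive multiples of $h$ below $L$, and each has the preceding multiple as its parent. For consecutive multiples $a<e\le L$, the midpoint has parents $a$ and $e$, and this rule is repeated on both halves until all positions are filled. In $G^0$, the edges from position $L$ are absent.

Insert the positions into a binary search tree: first $0$, then the P-frames in increasing order, then the midpoints level by level. When a frame is inserted, its nearest present neighbors on the left and right, where they exist, are exactly its parents in $G^0$. The search makes its last right turn at the left neighbor and its last left turn at the right neighbor. Hence all the parents lie above the new node, and one of them becomes its parent in the tree. This gives (F1), and the search tree order gives (F2).

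If a next I-frame exists, then $\mathcal D_i$ consists of the positions strictly between $L-h$ and $L$, which have the latest deadlines in the GOP. Let $x\in\mathcal D_i$, and let $y\in GOP_i$ follow $x$ in pre-order. Either $y\in T(x)$, or $d_y>d_x$ by (1). In both cases $y\in\mathcal D_i$, so the suffix condition holds. ∎

## References

[1] S. Mehdian and B. Liang, "Optimal frame transmission for scalable video with hierarchical prediction structure," arXiv:1305.4999, 2013.

[2] J. R. Jackson, "Scheduling a production line to minimize maximum tardiness," Research Report 43, Management Science Research Project, UCLA, 1955.

[3] E. L. Lawler and J. M. Moore, "A functional equation and its application to resource allocation and sequencing problems," *Management Science*, vol. 16, no. 1, pp. 77–84, 1969.

[4] C. Arbib, G. Felici, and M. Servilio, "Common operation scheduling with general processing times: A branch-and-cut algorithm to minimize the weighted number of tardy jobs," *Omega*, doi:10.1016/j.omega.2018.04.002.

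[5] D. S. Johnson and K. A. Niemi, "On knapsacks, partitions, and a new dynamic programming technique for trees," *Mathematics of Operations Research*, vol. 8, no. 1, pp. 1–14, 1983.

[6] G. Cho and D. X. Shaw, "A depth-first dynamic programming algorithm for the tree knapsack problem," *INFORMS Journal on Computing*, vol. 9, no. 4, pp. 431–438, 1997.

[7] P. A. Chou and Z. Miao, "Rate-distortion optimized streaming of packetized media," *IEEE Transactions on Multimedia*, vol. 8, no. 2, pp. 390–404, 2006.
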